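# Sparse Multiscale Factors for All Walk-Summable Gaussian Fields via Convex Optimization

Claude

*Autonomous unpublished manuscript*

Abstract— **In a multiscale autoregressive (MAR) process with bounded states on a balanced tree, each observed variable is a combination of logarithmically many independent noise variables. Gaussian Markov fields on graphs with cycles generally have no such model, even approximately. We show that this sparsity becomes available on every graph once the regions driven by the noise variables may overlap. For every walk-summable Gaussian field on $n$ sites with covariance $\Sigma$, and every $\varepsilon\in(0,1)$, there is a matrix $Z$ with $O(\varepsilon^{-5}\log^9 n)$ nonzero entries in each row such that $(1-\varepsilon)\Sigma\preceq ZZ^T\preceq(1+\varepsilon)\Sigma$. The bound does not depend on the graph, its weights, or the condition number. In particular, the inverse of every positive definite diagonally dominant matrix has an approximate factor that is a single matrix of nearly linear size. We construct $Z$ from semidefinite programs over correlation matrices, and show that $\Omega(\log n)$ entries per row can be necessary.**

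## I. Introduction

A Gaussian Markov random field is specified by its precision matrix. Samples and variances, however, are governed by its covariance, which is dense. Multiscale modeling seeks a concise description of the covariance itself, as the effect of independent noise variables acting at different resolutions [21].

Multiscale autoregressive (MAR) processes organize these variables on a tree. Saunderson, Chandrasekaran, Parrilo and Willsky [16] write the leaf covariance of an MAR process as a sum of block diagonal low-rank terms, one for each scale. They give a semidefinite program (SDP) that recovers the terms for scalar processes satisfying a balance condition. Their decomposition amounts to a factorization $\Sigma=ZZ^T$ in which each column of $Z$ is supported on the leaves below one vertex. If the tree has depth $t$ and the states have dimension at most $k$, each row of $Z$ has at most $k(t+1)$ nonzero entries.

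A recovery theorem presupposes that a parsimonious model exists, and for the fields that motivate the subject it often does not. Exact MAR models of a planar grid with $n$ sites use states of dimension of order $\sqrt n$ [10]. Neither a small relative error nor a better tree avoids this (Sec. VI). Irving, Fieguth and Willsky [7] obtained better approximate models by letting the regions overlap. In this paper we ask which fields have parsimonious models when overlap is allowed.

*Definition 1:* Write $X\approx_\varepsilon\Sigma$ if $(1-\varepsilon)\Sigma\preceq X\preceq(1+\varepsilon)\Sigma$. A matrix $Z$ is an *$\varepsilon$-factor* of $\Sigma$ if $ZZ^T\approx_\varepsilon\Sigma$. Its *overlap* is the largest number of nonzero entries in a row.

If $\xi$ is white noise, the model $Z\xi$ then reproduces the variance of every linear functional to relative error $\varepsilon$. This includes differences of very strongly correlated variables.

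Our main result, Thm. 1, states that every *walk-summable* field has an $\varepsilon$-factor with overlap $O(\varepsilon^{-5}\log^9n)$. This class [11] contains all attractive fields, all fields with a diagonally dominant precision matrix, and the Gaussian free field on any weighted graph. The construction consists of

1) decomposing $\Sigma$ into rank-one terms by gradually increasing the diagonal of the precision matrix,
2) choosing the increments by semidefinite programming, and
3) removing the peak of each term and replacing the rest by a sparse unbiased estimate.

The central point is the second step. The increments must be small enough for the peaks to be negligible, yet large enough that the rest can be cut cheaply into small pieces. A feasible point of our SDP gives the latter property, and its optimality gives the former.

Sparse covariance factors are known in geometric settings. The multilevel preconditioner of Bramble, Pasciak and Xu [3] has this form. Schäfer, Sullivan and Owhadi [17] prove that Green's matrices of elliptic operators have accurate Cholesky factors with $O(n\log n\log^d(n/\varepsilon))$ entries in dimension $d$. These results have constants that depend on the dimension and on ellipticity. Recent statistical methods also fit factors on geometric sparsity patterns [13]. Finite range decompositions [2] apply to general graphs, but they bound the diameter of a support, which says little about its size on an expander.

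For arbitrary diagonally dominant matrices, the representations we know of are implicit. The inverse or its factor is expressed through a chain of sparse matrices [4], [14], or as the inverse of a sparse triangular matrix [8], [9]. Multiplying out such a representation can give a dense matrix. To our knowledge, a single factor of nearly linear size was not known, even with a polylogarithmic approximation ratio in place of $1\pm\varepsilon$.

We use several established ideas. These are truncation along level sets [12], the IMS localization formula [5], elimination in random order [9], multiplicative weights [1], and sampling by leverage [19]. Level sets and elimination are also combined in the work on electrical flows in [18]. Our SDP is related in spirit to relaxations for the spectral profile [15].

Sec. II collects preliminaries. Sec. III describes the decomposition and Sec. IV the SDP. Sec. V proves the main theorem, and Sec. VI gives two lower bounds.

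## II. Preliminaries

The sites are $1,\dots,n$ with $n\ge2$, and $\ell=\log(2n)$. Vectors are treated as functions on the sites. Products, square roots, positive parts and inequalities of vectors are entrywise. All constants in $O(\cdot)$ are absolute.

### A. Walk-Summable Fields

Let $J=\Sigma^{-1}$. Form $\hat J$ by replacing each off-diagonal entry $J_{ij}$ with $-|J_{ij}|$. The field is *walk-summable* if $\hat J\succ0$, and *attractive* if $J=\hat J$. We use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. If such a matrix also has nonnegative row sums, we call it a *grounded Laplacian*.

It suffices to treat grounded Laplacians. Indeed, let $D=\operatorname{diag}(\hat J^{-1}\mathbf 1)$. Then $DJD$ is strictly diagonally dominant, and rescaling the sites only rescales the rows of a factor. This settles the attractive case.

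In general write $DJD=\Delta-W_1+W_2$, where $\Delta$ is diagonal and $W_1,W_2$ are entrywise nonnegative, with zero diagonals and disjoint supports. Following Gremban [6], put

$$\tilde J=\begin{bmatrix}\Delta-W_1&-W_2\\-W_2&\Delta-W_1\end{bmatrix},\qquad P=\tfrac1{\sqrt2}\begin{bmatrix}I&-I\end{bmatrix}.$$

Then $\tilde J$ is a grounded Laplacian and $P\tilde J^{-1}P^T=(DJD)^{-1}$. If $Z$ is an $\varepsilon$-factor of $\tilde J^{-1}$, then $DPZ$ is an $\varepsilon$-factor of $\Sigma$ with at most twice the overlap.

Until Thm. 1 we therefore assume that $J$ is a grounded Laplacian.

### B. Energy

Put $w_{ij}=-J_{ij}$ for $i\ne j$, and $\kappa=J\mathbf 1$. The *energy* of $f$ is

$$\mathcal E(f)=f^TJf=\sum_{i<j}w_{ij}(f(i)-f(j))^2+\sum_i\kappa(i)f(i)^2 .$$

We regard the last sum as coming from edges to a ground vertex at which every function vanishes.

*Lemma 1:*

(a) Suppose $z\ge0$ and $Jz\le e_j$. If $\psi$ is Lipschitz and $\psi(0)=0$, then $\mathcal E(\psi\circ z)\le\int_0^{z(j)}(\psi')^2$.

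(b) Suppose the vectors $b_\beta$ are nonzero, $c_\beta\ge0$, and $\sum_\beta c_\beta\mathbf 1_{\operatorname{supp}b_\beta}\le K\mathbf 1$. Then $\sum_\beta c_\beta b_\beta b_\beta^T/\mathcal E(b_\beta)\preceq2K\Sigma$.

(c) Every $v\ge0$ is a sum $\sum_\beta H_\beta b_\beta$ of at most $2n$ terms, with $H_\beta>0$ and $b_\beta\ge0$ nonzero, such that

$$\sum_\beta H_\beta\mathbf 1_{\operatorname{supp}b_\beta}\le2v,\qquad\sum_\beta H_\beta\,\mathcal E(b_\beta)\le8\,\mathcal E(\sqrt v).$$

*Proof:* (a) Let $\Psi(x)=\int_0^x(\psi')^2\ge0$. By Cauchy–Schwarz, $(\psi(x)-\psi(x'))^2\le(x-x')(\Psi(x)-\Psi(x'))$. Summing over edges gives $\mathcal E(\psi\circ z)\le(\Psi\circ z)^TJz\le\Psi(z(j))$.

(b) Fix $y$ and let $f=\Sigma y$. By Cauchy–Schwarz, $(y^Tb_\beta)^2=(f^TJb_\beta)^2$ is at most $\mathcal E(b_\beta)$ times the energy of $f$ on the edges meeting $\operatorname{supp}b_\beta$. In the sum over $\beta$, each edge receives total weight at most $2K$. Finally, $\mathcal E(f)=y^T\Sigma y$.

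(c) For $p\in\mathbb Z$ let $H_p=2^p$ and $b_p=\min\{1,(2^{-p}v-1)_+\}$. Then $H_pb_p(i)$ is the length of $[0,v(i)]\cap[2^p,2^{p+1}]$, so the terms sum to $v$. The support of $b_p$ is $\{v>2^p\}$, which gives the first inequality.

Consider an edge on which $v$ takes values $x'\le x$, and let $l_p$ be the length of $[x',x]\cap[2^p,2^{p+1}]$. Then

$$\sum_p2^{-p}l_p^2\le\Big(\sum_p2^{-p/2}l_p\Big)^2\le\Big(\int_{x'}^x\sqrt{2/y}\,dy\Big)^2=8(\sqrt x-\sqrt{x'})^2 .$$

This gives the second inequality. All but at most $n$ of the $b_p$ are indicators of superlevel sets of $v$. Discarding zero vectors and merging equal ones leaves at most $2n$ terms. ∎

## III. Covariance Decompositions

For a vector $\eta\ge0$ let $G_\eta=(J+\operatorname{diag}\eta)^{-1}$. This matrix is entrywise nonnegative, and $(J+\operatorname{diag}\eta)\mathbf 1\ge\eta$. Hence

$$G_\eta\,\eta\le\mathbf 1.\tag{1}$$

Let $t=\lceil\log_2n\rceil$, and let $d_t,\dots,d_0$ be nonnegative vectors, to be chosen in Sec. IV. Start from $\eta=0$. For each scale $s=t,t-1,\dots,0$, visit the sites in a uniformly random order. On visiting $j$, record

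$$z_{s,j}=G_\eta e_j,\qquad m_{s,j}=\frac{d_s(j)}{1+d_s(j)z_{s,j}(j)},$$

and then increase $\eta(j)$ by $d_s(j)$. By the Sherman–Morrison formula, this step subtracts $m_{s,j}z_{s,j}z_{s,j}^T$ from $G_\eta$. Writing $\eta_s=\sum_{r>s}d_r$, we obtain

$$\Sigma=\sum_{s=0}^t\sum_{j=1}^n m_{s,j}\,z_{s,j}z_{s,j}^T+G_{\eta_{-1}}.\tag{2}$$

We need three properties of this decomposition.

P1 *Potentials:* $z_{s,j}\ge0$, $Jz_{s,j}\le e_j$, and $\eta_s^Tz_{s,j}\le1$.

P2 *Small Weights:* $0\le m_{s,j}\le d_s(j)$.

P3 *Bounded Row Sums:* $\sum_jm_{s,j}z_{s,j}\le3\ell\,\mathbf 1$ for every $s$.

P1 and P2 follow from the definitions and (1), since $\eta\ge\eta_s$ during scale $s$.

*Lemma 2:* At each scale, P3 holds with probability at least $1/2$.

*Proof:* Fix $s$ and a site $i$. Let $U_k$ be the set of the first $k$ sites visited, and let $X_k=m_{s,j}z_{s,j}(i)$, where $j$ is the $k$th site. By Sherman–Morrison, $X_k=d_s(j)G_{\eta'}(i,j)$ with $\eta'=\eta_s+d_s\mathbf 1_{U_k}$. By (1), the numbers $d_s(j)G_{\eta'}(i,j)$ for $j\in U_k$ sum to at most one.

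Reveal the order backwards. Given the sites after position $k$, the $k$th site is uniform in $U_k$. So $X_k\in[0,1]$ has conditional mean at most $1/k$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\sum_kX_k\le\prod_{k=1}^n(1+2/k)\le3n^2.$$

Sum over $i$ and apply Markov's inequality. With probability at least $1/2$, every row sum is at most $\log(6n^3)\le3\ell$. ∎

We redraw each order until P3 holds. With $\alpha=(s,j)$ and $R=3\ell(t+1)=O(\ell^2)$, we then have

$$\sum_\alpha m_\alpha z_\alpha\le R\,\mathbf 1.\tag{3}$$

## IV. An SDP Formulation for Choosing the Scales

### A. A Localization SDP

For an integer $k\ge1$, consider

$$\begin{aligned}\min\ &\operatorname{tr}(JY)\\ \text{s.t. }\ &Y\succeq0,\quad Y_{ii}=1,\quad\sum_jY_{ij}^2\le k\quad\text{for all }i.\end{aligned}\tag{4}$$

Without the last constraints, this is the program over correlation matrices that is dual to minimum trace factor analysis, applied here to the precision matrix. The added second-order cone constraints allow each site to be strongly correlated with only $O(k)$ others.

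Given a feasible $Y$, define

$$\nu(i)=\sum_{j\ne i}w_{ij}(1-Y_{ij})\ge0.$$

*Lemma 3:* If $Y$ is optimal, then $\nu^Tu^2\le\mathcal E(u)$ for every $u$ supported on at most $k$ sites.

*Proof:* Assume $\|u\|=1$. For $\tau\in[0,1]$ put

$$Y(\tau)=DYD+\tau uu^T,\qquad D=\operatorname{diag}\sqrt{\mathbf 1-\tau u^2}.$$

This is a correlation matrix. If $u(j)=0$, then $Y(\tau)_{ij}^2=D_{ii}^2Y_{ij}^2$. Otherwise, Cauchy–Schwarz and $D_{jj}^2+\tau u(j)^2=1$ give $Y(\tau)_{ij}^2\le D_{ii}^2Y_{ij}^2+\tau u(i)^2$. Hence

$$\sum_jY(\tau)_{ij}^2\le D_{ii}^2k+\tau u(i)^2k=k,$$

and $Y(\tau)$ is feasible. Since $(JY)_{ii}=\kappa(i)+\nu(i)$, optimality gives

$$0\le\frac d{d\tau}\Big|_{\tau=0}\operatorname{tr}(JY(\tau))=\mathcal E(u)-(\kappa+\nu)^Tu^2 .\qquad∎$$

*Remark:* We will use only the weaker bound $\nu^Tu^2\le2\mathcal E(u)$, so (4) need not be solved exactly. Let $\lambda$ be the least eigenvalue of $J$ and $B=\sum_{i,j}|J_{ij}|$. The second derivative of $\operatorname{tr}(JY(\tau))$ is $O(B)$ on $[0,1/2]$. Take $\tau=c\lambda/B$ for a small constant $c$. If $Y$ is feasible and within $\tau\lambda/2$ of optimal, the derivative at zero is at least $-\lambda\ge-\mathcal E(u)$. Thus the number of digits required is logarithmic in $n$ and the condition number.

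### B. Cutoff Functions

The same vector $\nu$ bounds the cost of cutting a function into pieces of small support.

*Lemma 4:* From any feasible $Y$ one can compute $\chi_1,\dots,\chi_n\ge0$, each supported on at most $4k$ sites, such that $\sum_a\chi_a^2=\mathbf 1$ and, for all $f$,

$$\sum_a\mathcal E(\chi_af)\le\mathcal E(f)+64\ell^2\,\nu^Tf^2.$$

*Proof:* The function $\rho(i,j)=\sqrt{2-2Y_{ij}}$ is a Euclidean pseudometric. Define vectors $\pi(i),\chi(i)\in\mathbb R^n$ by

$$\pi_a(i)=e^{-\ell\min\{\rho(i,a),1\}}-e^{-\ell},\qquad\chi(i)=\pi(i)/\|\pi(i)\|.$$

Note that $\|\pi(i)\|\ge\pi_i(i)\ge3/4$. If $\chi_a(i)\ne0$, then $Y_{ia}>1/2$, which happens for at most $4k$ sites $i$.

Let $\delta=\ell\rho(i,j)$. We claim that $\|\chi(i)-\chi(j)\|\le8\delta$. This is trivial if $\delta\ge1$. Otherwise the triangle inequality gives

$$|\pi_a(i)-\pi_a(j)|\le(e^\delta-1)(\pi_a(i)+e^{-\ell}).$$

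Since $e^\delta-1\le2\delta$ and $\sqrt n\,e^{-\ell}\le\|\pi(i)\|$, we get $\|\pi(i)-\pi(j)\|\le4\delta\|\pi(i)\|$. Normalizing loses at most a factor two, which proves the claim.

Thus $\|\chi(i)-\chi(j)\|^2\le128\ell^2(1-Y_{ij})$. Now sum the IMS identity

$$\|f(i)\chi(i)-f(j)\chi(j)\|^2=(f(i)-f(j))^2+f(i)f(j)\|\chi(i)-\chi(j)\|^2$$

over the edges, using $2f(i)f(j)\le f(i)^2+f(j)^2$. The edges to the ground contribute equally to $\sum_a\mathcal E(\chi_af)$ and to $\mathcal E(f)$. ∎

### C. The Increments

Let $\varepsilon$ be smaller than a suitable absolute constant. For $0\le s\le t$, solve (4) with $k=2^s$ and call the resulting vector $\nu_s$. For $s=t$ we take the optimal solution $Y=\mathbf 1\mathbf 1^T$, so that $\nu_t=0$. Set

$$\theta=\varepsilon^2/\ell^2,\qquad d_s=\theta\nu_{s-1}\ \ (1\le s\le t),\qquad d_0=(\|J\|/\varepsilon)\mathbf 1 .$$

Then $\eta_s\ge\theta\nu_s$ for $0\le s\le t$. By P1 and the choice of $d_0$,

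$$\nu_s^Tz_{s,j}\le1/\theta,\qquad0\preceq G_{\eta_{-1}}\preceq\varepsilon\Sigma.\tag{5}$$

## V. Analysis of the Construction

### A. Trimming the Potentials

For $\alpha=(s,j)$ put

$$S_\alpha=\mathbf 1^Tz_\alpha,\qquad T_\alpha=8S_\alpha/2^s,\qquad\sigma=\varepsilon^2/(nR).$$

By (3), $\sum_\alpha m_\alpha S_\alpha\le nR$. Omitting the index $\alpha$, we split $z=h+f+g$ into a *peak*, a *body* and a *foot*:

$$h=(z-T)_+,\qquad f=\big(\sqrt{\min\{z,T\}}-\sigma\sqrt T\big)_+^2,\qquad g=\min\{z,T\}-f.$$

As functions of $z$, both $f$ and $g$ have slopes in $[0,1]$. Their total increases are at most $T$ and $2\sigma T$ respectively. The squared slope of $\sqrt f$ is $1/(4z)$ on $(\sigma^2T,T)$ and zero elsewhere. So $0\le f\le z$, and Lem. 1(a) gives

$$\mathcal E(f)\le T,\qquad\mathcal E(g)\le2\sigma T,\qquad\mathcal E(\sqrt f)\le\tfrac12\log(1/\sigma).\tag{6}$$

*Lemma 5:* $\sum_\alpha m_\alpha f_\alpha f_\alpha^T\approx_{O(\varepsilon)}\Sigma$.

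*Proof:* Since $gg^T\preceq\mathcal E(g)\Sigma$ and $T\le8S$, the feet satisfy

$$\sum_\alpha m_\alpha g_\alpha g_\alpha^T\preceq16\sigma nR\,\Sigma=16\varepsilon^2\Sigma.$$

The peaks vanish at scale $0$. Fix $s\ge1$ and index the peaks and weights of this scale by $j$. We first show that

$$Jh_j\le e_j,\qquad\sum_im_ih_j(i)\le2\theta\ell.\tag{7}$$

At a site where $z\le T$, the peak vanishes and so $Jh\le0$. At a site where $z>T$, we have $Jh\le Jz$, because $h\ge z-T$ everywhere, with equality at that site. The first inequality now follows from P1.

For the second, let $u=(\sqrt z-\tfrac12\sqrt T)_+$. Its support $\{z>T/4\}$ has at most $4S/T=2^{s-1}$ sites, and $h\le4u^2$. Since $z(j)\le S$, Lem. 1(a) gives $\mathcal E(u)\le\frac14\log(4S/T)\le\ell/4$. By P2 and Lem. 3,

$$\sum_im_ih_j(i)\le4\theta\,\nu_{s-1}^Tu^2\le8\theta\,\mathcal E(u)\le2\theta\ell.$$

Now consider the Gram matrix $M_{ij}=\sqrt{m_im_j}\,h_i^TJh_j$. By (7),

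$$M_{ij}\le N_{ij}:=\sqrt{m_im_j}\,\min\{h_i(j),h_j(i)\},$$

and $N_{ij}\ge0$. For any vector $c$, the numbers $c_ic_j+|c_ic_j|$ lie between $0$ and $2|c_ic_j|$. Since $M\succeq0$,

$$c^TMc\le c^TMc+|c|^TM|c|\le2|c|^TN|c|\le2\sum_jc_j^2\sum_im_ih_j(i)\le4\theta\ell\|c\|^2 .$$

The third inequality uses $2\sqrt{m_im_j}\,|c_ic_j|\le m_ic_j^2+m_jc_i^2$.

The bound $\|M\|\le4\theta\ell$ is equivalent to $\sum_jm_jh_jh_j^T\preceq4\theta\ell\,\Sigma$. Summing over the $O(\ell)$ scales gives $\sum_\alpha m_\alpha h_\alpha h_\alpha^T\preceq O(\varepsilon^2)\Sigma$.

Finally, let $y^T\Sigma y=1$. By (2) and (5), the vector $(\sqrt{m_\alpha}\,y^Tz_\alpha)_\alpha$ has squared norm in $[1-\varepsilon,1]$. Removing the peaks and feet changes it by a vector of norm $O(\varepsilon)$. ∎

### B. Thinning the Bodies

The columns of $Z$ will eventually be sampled in proportion to their energy. Accordingly, define the *load* of a random vector $\varphi$ at site $i$ as

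$$\mu(i)=\mathbb E\big[\mathcal E(\varphi)\,\mathbf 1\{\varphi(i)\ne0\}\big].$$

*Proposition 1:* There is a random vector $\varphi\ge0$ with $\mathbb E\varphi\varphi^T\approx_{O(\varepsilon)}\Sigma$ and $\sum_i\mu(i)=O(n\ell^8/\varepsilon^3)$.

*Proof:* Fix $\alpha=(s,j)$ and take the cutoffs of Lem. 4 for $k=2^s$. Apply Lem. 1(c) to each $\chi_a^2f$ and collect the terms. This gives $f=\sum_\beta H_\beta b_\beta$ with

$$|\operatorname{supp}b_\beta|\le4\cdot2^s,\qquad\sum_\beta H_\beta\mathbf 1_{\operatorname{supp}b_\beta}\le2z,\qquad\sum_\beta H_\beta\mathcal E(b_\beta)\le\Lambda.\tag{8}$$

Here, by Lem. 4, (5) and (6), we may take

$$\Lambda=8\big(\tfrac12\log(1/\sigma)+64\ell^2/\theta\big)=O(\ell^4/\varepsilon^2).$$

Let $\gamma=\varepsilon/R$. Take independent Bernoulli variables $\xi_\beta$ with means

$$q_\beta=\min\Big\{1,\ \frac{H_\beta}\gamma\Big(\frac\Lambda T+\mathcal E(b_\beta)\Big)\Big\},$$

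and put $F=\sum_\beta(\xi_\beta/q_\beta)H_\beta b_\beta$. Then $F$ has mean $f$ and covariance $\sum_\beta v_\beta b_\beta b_\beta^T$, where

$$v_\beta=(q_\beta^{-1}-1)H_\beta^2\le\gamma H_\beta\min\{T/\Lambda,\ 1/\mathcal E(b_\beta)\}.\tag{9}$$

*The added covariance is small.* By (3) and (8), the weights $m_\alpha H_\beta$ of all pieces covering a given site sum to at most $2R$. The second bound in (9) and Lem. 1(b) therefore give

$$\sum_\alpha m_\alpha\operatorname{Cov}(F_\alpha)\preceq4\gamma R\,\Sigma=4\varepsilon\Sigma.\tag{10}$$

*The supports are small.* The support of $F$ has at most $W=\sum_\beta\xi_\beta|\operatorname{supp}b_\beta|$ sites. By (8) and the definition of $T$,

$$\mathbb EW\le\frac{2S\Lambda}{\gamma T}+\frac{4\cdot2^s\Lambda}\gamma\le\frac{5\cdot2^s\Lambda}\gamma .$$

The first bound in (9) gives $\sum_\beta v_\beta\mathcal E(b_\beta)\le T$. Conditioning on $\xi_\beta=1$ moves the mean of $F$ by $(q_\beta^{-1}-1)H_\beta b_\beta$ and does not increase its covariance. Using $\mathcal E(f)\le T$, we obtain

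$$\mathbb E[\mathcal E(F)\mid\xi_\beta=1]\le3T+2q_\beta^{-1}v_\beta\,\mathcal E(b_\beta).$$

Multiply by $q_\beta|\operatorname{supp}b_\beta|$ and sum over $\beta$:

$$\mathbb E[W\mathcal E(F)]\le3T\,\mathbb EW+8\cdot2^sT=O(S\Lambda/\gamma).\tag{11}$$

Now choose $\alpha$ uniformly among the $n(t+1)$ indices and set $\varphi=\sqrt{n(t+1)m_\alpha}\,F_\alpha$. Lem. 5 and (10) give $\mathbb E\varphi\varphi^T\approx_{O(\varepsilon)}\Sigma$. By (11), the total load is

$$O(\Lambda/\gamma)\sum_\alpha m_\alpha S_\alpha=O(nR^2\Lambda/\varepsilon)=O(n\ell^8/\varepsilon^3).\qquad∎$$

### C. Equalizing the Loads

Prop. 1 bounds the average load. Because it holds for every grounded Laplacian, it also yields a bound at each site.

*Proposition 2:* There is a random vector $\varphi\ge0$ with $\mathbb E\varphi\varphi^T\approx_{O(\varepsilon)}\Sigma$ and $\max_i\mu(i)=O(\ell^8/\varepsilon^3)$.

*Proof:* Let $p$ be a positive probability vector. Attach $\lceil np_i\rceil$ new pendant sites to each site $i$, by edges of weight $\|J\|/\varepsilon$. This gives a grounded Laplacian on at most $3n$ sites. In the enlarged field, the original sites still have covariance $\Sigma$. Each pendant variable is its neighbor plus independent noise of variance $\varepsilon/\|J\|$.

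Apply Prop. 1 to the enlarged field. For each $i$, keep only the pendant site of least load, and identify it with $i$. The kept sites have covariance $\Sigma'=\Sigma+(\varepsilon/\|J\|)I\approx_\varepsilon\Sigma$. So the restricted random vector has second moment $\approx_{O(\varepsilon)}\Sigma$.

For a vector $x$ on the kept sites, $x^T\Sigma'^{-1}x$ is the least energy of an extension of $x$ to the enlarged graph. Since $J\preceq2\Sigma'^{-1}$, restriction at most doubles the energy. The loads of the restricted vector therefore satisfy $\sum_i\lceil np_i\rceil\mu(i)\le nK$, where $K=O(\ell^8/\varepsilon^3)$ does not depend on $p$. In particular,

$$p^T\mu\le K,\qquad\max_i\mu(i)\le nK.$$

Repeat this for $r_0=\lceil n\log n\rceil$ rounds, obtaining loads $\mu_1,\dots,\mu_{r_0}$. In round $r$, take $p_i$ proportional to $\exp\big(\sum_{r'<r}\mu_{r'}(i)/(nK)\big)$. The sum of these exponentials starts at $n$. Since $e^x\le1+2x$ on $[0,1]$, it grows by a factor at most $1+2/n$ in each round. Hence, for every $i$,

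$$\sum_r\mu_r(i)\le nK(\log n+2r_0/n)\le3r_0K.$$

The uniform mixture of the $r_0$ random vectors has the required properties. ∎

### D. The Sparse Factor

We use the matrix Chernoff bound [20, Thm. 1.1] in the following form. Let $X$ be a sum of independent $n\times n$ positive semidefinite matrices, each of norm at most $B$. Let $a$ and $b$ be the least and greatest eigenvalues of $\mathbb EX$. Then, for $\varepsilon\in(0,1)$, the spectrum of $X$ lies in $[(1-\varepsilon)a,(1+\varepsilon)b]$ except with probability at most $2n\exp(-\varepsilon^2a/(3B))$.

We can now prove the main result.

*Theorem 1:* Let $\Sigma$ be the covariance of a walk-summable Gaussian field on $n\ge2$ sites, and let $\varepsilon\in(0,1)$. There is a matrix $Z$ with $O(\varepsilon^{-2}n\log n)$ columns and $O(\varepsilon^{-5}\log^9n)$ nonzero entries in each row such that

$$(1-\varepsilon)\Sigma\preceq ZZ^T\preceq(1+\varepsilon)\Sigma .$$

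If the field is attractive, $Z$ can be taken entrywise nonnegative. A randomized algorithm finds $Z$ by solving $O(n\log^2n)$ instances of (4), each of order $O(n)$, and performing an expected $\operatorname{poly}(n,1/\varepsilon)$ further operations on real numbers.

*Proof:* By Sec. II-A we may assume that $J$ is a grounded Laplacian. It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$ and then rescale $\varepsilon$.

Let $\varphi$ be as in Prop. 2, and put $\bar e=\mathbb E\,\mathcal E(\varphi)=(1+O(\varepsilon))n$. Reweight the law of $\varphi$ by the density $\mathcal E(\varphi)/\bar e$. Draw $N=\lceil C\bar e\ell/\varepsilon^2\rceil$ independent samples $\varphi_r$ from this law, and let $Z$ have the columns

$$\sqrt{\frac{\bar e}{N\mathcal E(\varphi_r)}}\;\varphi_r\ge0.$$

Then $\mathbb EZZ^T=\mathbb E\varphi\varphi^T$. Moreover, $J^{1/2}ZZ^TJ^{1/2}$ is a sum of independent rank-one matrices of norm $\bar e/N\le\varepsilon^2/(C\ell)$. For a large constant $C$, the matrix Chernoff bound gives $ZZ^T\approx_{O(\varepsilon)}\Sigma$ with probability at least $3/4$.

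The number of nonzero entries in row $i$ is binomial with mean $N\mu(i)/\bar e=O(\ell^9/\varepsilon^5)$. By the scalar Chernoff bound and a union bound, all rows have $O(\ell^9/\varepsilon^5)$ nonzero entries with probability at least $3/4$. Both events can be checked, and we resample until they hold.

It remains to justify the computation. Each round of Prop. 2 uses $O(\log n)$ SDPs. Every random vector above is a mixture of polynomially many components. Each component is a nonnegative linear function of $O(n^2)$ independent Bernoulli variables. Its expected energy, given the values of any subset of these variables, is an explicit quadratic expression. It vanishes at site $i$ exactly when all variables affecting that site are zero. So the loads can be computed, and the reweighted law can be sampled by first choosing a component and then choosing its variables one at a time. ∎

*Corollary 1:* Let $L$ be the Laplacian of a connected graph on $n$ vertices with arbitrary positive weights. There is a matrix $Z$ with overlap $O(\varepsilon^{-5}\log^9n)$ such that, for all $y\perp\mathbf 1$,

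$$(1-\varepsilon)\,y^TL^+y\le\|Z^Ty\|^2\le(1+\varepsilon)\,y^TL^+y .$$

*Proof:* Delete the row and column of one vertex to obtain a grounded Laplacian $J$. For $y\perp\mathbf 1$ we have $y^TL^+y=\bar y^TJ^{-1}\bar y$, where $\bar y$ omits that vertex. Append a zero row to an $\varepsilon$-factor of $J^{-1}$. ∎

*Remark:* Let $\omega$ be the overlap. Any coordinate of a sample $Z\xi$ can be generated in $O(\omega)$ operations, without generating the rest of the field. When one entry of $y$ changes, $\|Z^Ty\|^2$ can be updated in $O(\omega)$ operations. This maintains the variance of a functional, or the electrical energy of a demand, to relative error $\varepsilon$. The guarantee holds for all $y$ at once, so the updates may be chosen adaptively.

## VI. Examples

We first show that the overlap must grow with $n$, even on a path.

*Proposition 3:* Let $J$ be the tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Every $\frac12$-factor of $J^{-1}$ has $\Omega(n\log n)$ nonzero entries.

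*Proof:* Let $z$ be a column with $k$ nonzero entries. Each of them is within $k$ steps of a zero or of the ground. So $z(i)^2\le k\mathcal E(z)$ and $\|z\|^2\le k^2\mathcal E(z)$. Also $\mathcal E(z)\le2$, because $zz^T\preceq2J^{-1}$. Hence $z^TJ^{1/2}z\le\|z\|\sqrt{\mathcal E(z)}\le2k$.

Summing over the columns, twice the number of nonzero entries is at least

$$\operatorname{tr}(J^{1/2}ZZ^T)\ge\tfrac12\operatorname{tr}J^{-1/2}=\sum_{a=1}^n\frac1{4\sin\frac{\pi a}{2n+2}}\ge\frac{n\log n}{2\pi}.\qquad∎$$

Next we show that a single tree cannot replace the overlapping supports in Thm. 1. The argument is the usual separator bound, with an error term.

*Proposition 4:* Let $J=4I-A\succ0$, where $A$ is the adjacency matrix of a graph of maximum degree at most four on $n\ge3$ sites. Suppose every cut with at least $n/3$ sites on each side has at least $b$ edges. Consider an MAR process on any tree whose leaves are the sites. If its leaf covariance satisfies $\hat\Sigma\approx_{1/10}J^{-1}$, then some state has dimension at least $b/32$.

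*Proof:* The tree has an internal vertex $v$ whose removal leaves components with at most $n/2$ sites each. Group these components into two sides, each with at least $n/3$ sites. The sides are independent given the state at $v$. So the corresponding off-diagonal block of $\hat\Sigma$ has rank at most the dimension of that state. By the block inversion formula, the same holds for $\hat\Sigma^{-1}$.

A greedy choice gives an induced matching of size at least $b/32$ in the bipartite graph of cut edges. The corresponding off-diagonal submatrix of $J$ is $-I$. Since $\|\hat\Sigma^{-1}-J\|\le\|J\|/9<1$, the same submatrix of $\hat\Sigma^{-1}$ is invertible. ∎

Thus a tree needs states of dimension $\Omega(\sqrt n)$ for the square grid and $\Omega(n)$ for a cubic expander. Thm. 1 models both to the same accuracy with $O(\log^9n)$ noise variables per site.

## VII. Conclusions

We have shown that every walk-summable Gaussian field is, to any fixed relative accuracy, a sparse linear image of white noise. As in an MAR process, each site depends on few noise variables. Semidefinite programming determines the scales from the precision matrix alone, with no underlying geometry.

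Several questions remain. There is a gap between $\log n$ and $\log^9n$, and we have not optimized the dependence on $\varepsilon$. The construction is polynomial but far from linear in time. Finally, overlapping supports do not inherit the exact estimation recursions of a tree. It would be interesting to know whether the columns can be arranged in polylogarithmically many groups with disjoint supports within each group. The field would then be approximated by a sum of that many independent scalar MAR processes.
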